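# Polynomial-Time Learning of Arbitrary Causal DAGs from One Random Intervention

Claude

*Autonomous unpublished manuscript*

## Abstract

Interventions with unknown targets group the variables of a causal directed acyclic graph (DAG) into clusters, and Tedesco and Markham (2026) learn the edges between these clusters in polynomial time. The graph inside the clusters remains the hard part. We show that, in the same linear Gaussian setting, one random interventional environment makes the whole graph tractable. Take any DAG on $d$ nodes, however dense, and target each node independently with a fixed probability $p\in(0,1)$. For almost all parameters, our algorithm SIEVE recovers the targets, the full skeleton and every identifiable orientation from the two distributions. With high probability it runs in polynomial time. For $p<1/2$ the guarantee extends to hard interventions and to noise interventions. The algorithm uses rank computations to find its conditioning sets. This is a real gain: with conditional independence and invariance tests alone, the same problem takes $d^{\Theta(\log d)}$ tests.

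## 1 Introduction

Exact causal discovery is expensive on dense graphs. Large-sample learning of Bayesian networks is NP-hard in general (Chickering et al., 2004). Even under faithfulness, certifying a complete DAG on $d$ nodes takes $2^{\Omega(d)}$ conditional independence (CI) tests (Franquesa Monés et al., 2026). One response is to learn a *cluster DAG*, whose nodes are blocks of variables. Madaleno et al. (2026) obtain the blocks from interventions. Tedesco and Markham (2026) observe that marginal shifts also order the blocks, and their algorithm COARSE then finds the edges between blocks in polynomial time.

Their observation shows that heterogeneity can replace search, and it raises the question of how much heterogeneity removes the search altogether. Marginal shifts say little here, since one interventional environment yields at most two blocks. Efficient recovery of an arbitrary fine DAG is known from about $\log_2 d$ interventions with known, suitably designed targets (Shiragur et al., 2024; Ouyang et al., 2026).

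Two results come closest to our setting. Varıcı et al. (2021) recover unknown targets from two linear environments, in time exponential in the size of certain node classes. Franquesa Monés et al. (2026) learn an essential graph with $d^{O(s)}$ tests, where $s$ is the size of its largest undirected clique. A random intervention leaves undirected cliques of logarithmic size (Hu et al., 2014), so this route suggests a quasi-polynomial bound. Appendix A discusses further work and credits the ideas we borrow.

We introduce SIEVE, which achieves a polynomial bound. It refines an ordered partition of the variables until no identifiable split remains, and it rests on three facts. Any independence that the current block does not predict can be turned into a split. A block that resists a polynomial list of tests decomposes into intervals of the ancestral order, and a DAG has at most $d^2$ intervals, so random targets are well mixed on all of them at once. Finally, on a large interval with mixed targets, a useful conditioning set can be *computed* from the two covariance matrices.

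The paper makes three contributions. (i) We prove that SIEVE returns the targets, the interventional essential graph and the finest identifiable cluster DAG (Theorem 11). (ii) We prove that one random environment makes its running time polynomial on every DAG (Theorems 12 and 13). To our knowledge, this is the first such guarantee for a bounded number of general soft interventions with unknown targets. (iii) We show that test-based methods need $d^{\Theta(\log d)}$ tests for the same task (Theorem 15).

## 2 Preliminaries

### 2.1 Graphs and orders

Let $G$ be a DAG on $V=[d]$. We write $\mathrm{pa}$, $\mathrm{an}$ and $\mathrm{de}$ for parents, ancestors and descendants, counting each node among its own ancestors and descendants. The *moral graph* joins two nodes if they are adjacent or share a child. An *interval* is a nonempty set
$$[u,v]:=\mathrm{de}(u)\cap\mathrm{an}(v).$$
We fix a topological order $\tau$ of $G$, unknown to the algorithm. For nodes, "earlier", "later" and "last" refer to $\tau$.

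### 2.2 Linear Gaussian model and interventions

There is a baseline environment $0$ and there are $m\ge1$ interventional environments. In environment $e$,
$$X=A^{e}X+\eta,\qquad \eta\sim\mathcal N\big(\nu^{e},\mathrm{diag}(\omega^{e}_1,\dots,\omega^{e}_d)\big),$$
with $\omega^e_v>0$, and $A^e_{vu}=0$ unless $u\in\mathrm{pa}(v)$. Each $e\geq 1$ has an unknown target set $I_e\subseteq V$. A node $v\notin I_e$ keeps its baseline row, noise mean and noise variance. "Almost all" refers to Lebesgue measure on the free parameters, namely those of the baseline and those of the targets.

The *augmented DAG* $G^+$ has an extra node $\zeta_e$ for each $e\ge1$, with children $I_e$.

**Assumption 1 (Faithfulness).** For $Z\subseteq V$ and distinct $a,b\in V\setminus Z$:

1. $X_a$ and $X_b$ are independent given $X_Z$ in environment $0$ if and only if $Z$ d-separates $a$ and $b$ in $G$.
2. The law of $X_a$ given $X_Z$ is the same in environments $0$ and $e$ if and only if $Z$ d-separates $a$ and $\zeta_e$ in $G^+[V\cup\{\zeta_e\}]$.

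We call these two questions *CI tests* and *invariance tests*. The "if" directions are the usual Markov properties. The converses hold generically, even for prescribed post-intervention coefficients.

**Proposition 2 (Genericity).** *Fix $G$ and the targets. For almost all $A^0$, and every choice of the means and of the targets' new rows, Assumption 1 holds for almost all noise variances.*

### 2.3 Coarsenings

Two DAGs with targets are *equivalent* if their augmented DAGs have the same skeleton and v-structures. They then have the same targets and give the same test answers (Verma and Pearl, 1990). This is the standard limit of identifiability for unknown soft interventions (Squires et al., 2020; Jaber et al., 2020). The *interventional essential graph* is the skeleton of $G$, with an edge directed when all equivalent DAGs agree on it.

A partition of $V$ is a valid coarsening if contracting its blocks leaves a DAG, the cluster DAG (Madaleno et al., 2026).

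**Definition 3 (Identifiable coarsening).** A valid coarsening is *identifiable* if every DAG equivalent to $G$ contracts to the same cluster DAG. We write $\Pi^\star$ for the finest one.

Theorem 11 shows that $\Pi^\star$ exists and refines the partition learned by COARSE. The gap can be large. For a complete DAG and one random environment, the blocks of $\Pi^\star$ are the maximal runs of targets and of non-targets. There are about $2p(1-p)d$ of them, whereas COARSE has at most two.

## 3 Method: SIEVE

SIEVE takes the means and covariances of the environments as input, and we count arithmetic operations. Corollary 14 treats samples. Appendix B contains the proofs.

### 3.1 Cuts from independences

We maintain an ordered partition of $V$ in which no edge points to an earlier block. Fix a block $B$. Let $S$ be the union of the earlier blocks, let $H:=G[B]$, and let $M$ be the moral graph of $H$. The nodes in $C:=S\cup\{\zeta_1,\dots,\zeta_m\}$ are *contexts*. A context is *active* if it has a child in $B$.

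For $a\in B$, $b\in B\cup C$ and $Z\subseteq B\setminus\{a,b\}$, write $a\perp b\mid Z$ for d-separation in $G^+[B\cup\{b\}]$. One test decides each such statement (Appendix B.1), so $M$ and the active contexts are computable.

A *cut* is a nonempty set $D\subsetneq B$ closed under children in $H$. Given a cut, we may replace $B$ by $B\setminus D$ followed by $D$.

**Definition 4 (Quiet set).** A set $Z\subseteq B$ is *quiet* if

- (Q1) $a\not\perp b\mid Z$ for every edge $ab$ of $M$ with $a,b\notin Z$, and
- (Q2) $a\not\perp c\mid Z$ for every $a\in B\setminus Z$ and every active context $c$.

Suppose $a\perp b\mid Z$. To *prune* $Z$ is to delete elements one at a time, keeping the separation, until none can be deleted. We also define
$$D(a,b,Z):=\{w\in B\setminus(Z\cup\{a,b\}):\ w\not\perp a\mid Z\ \text{ and }\ w\not\perp b\mid Z\}.$$

**Lemma 5 (Cuts).**

1. *If $a\perp b\mid Z$, pruning leaves a subset of $\mathrm{an}(\{a,b\})$, and $D(a,b,Z)$ is empty or a cut.*
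2. *From any set that is not quiet, a cut can be computed with $O(d^3)$ further tests.*

To *probe* a set is to check whether it is quiet and, if it is not, to stop and return the resulting cut.

### 3.2 Intervals from the moral graph

The procedure SPLIT$(B)$ begins with three polynomial-time steps.

> **Step 1.** If $M$ is disconnected, return a connected component.
>
> **Step 2.** For each pair $x,y$ non-adjacent in $M$, prune their separator $B\setminus\{x,y\}$ to $Z_{xy}$. Return $D(x,y,Z_{xy})$ if it is nonempty, and otherwise probe $Z_{xy}$.
>
> **Step 3.** A *candidate* is a pair $(K,Z)$, where $K$ is a maximal clique of $M$ and $Z$ is empty or equals $K\cap K'$ for another maximal clique $K'$. Its *core* is $J:=K\setminus Z$. For each candidate, probe $Z$ and all sets $K\setminus\{a,b\}$ with $a,b\in K$.

For $a\in B$, let $P(a)$ be the set of earlier neighbours of $a$ in $M$.

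**Definition 6 (Genuine candidate).** A candidate is *genuine* if $J$ is an interval of $G$, all of $Z$ precedes all of $J$, and for each $a\in J$ the set $P(a)$ consists of the nodes of $K$ that precede $a$.

**Lemma 7 (Decomposition).** *If Steps 1–2 return no cut, every $P(a)$ is a clique of $M$, so $M$ is chordal and there are $O(d^2)$ candidates. If Step 3 also returns no cut, the cores of the genuine candidates cover $B$.*

The algorithm cannot tell which candidates are genuine, so it tries them all. This is safe because Lemma 5 validates every cut.

### 3.3 Conditioning sets from ranks

Small cores can be searched exhaustively. For a core with $|J|>4\ell$ we compute a short list of *hints* at scale $\ell$. Let $\Gamma^e$ be the conditional covariance of $X_J$ given $X_{S\cup Z}$ in environment $e$. Write $\mathbf 1_i$ for the $i$th unit vector. The support of a subspace is the set of coordinates on which it is not identically zero.

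Divide $J$ arbitrarily into $4\ell$ groups whose sizes differ by at most one. Let $\mathcal U$ consist of the sets obtained from $J$ by removing $\ell$ groups. Then $|\mathcal U|\le16^\ell$, every $U\in\mathcal U$ has $|U|>|J|/2$, and any $\ell$ nodes are avoided by some $U\in\mathcal U$. Put
$$\mathcal A^e(U):=\{y\in\mathbb R^J:(\Gamma^e y)_U=0\}.$$

**Definition 8 (Hints).** The hints at scale $\ell$ are the following subsets of $J$, for $e\ge1$ and $U\in\mathcal U$:
$$\mathrm{supp}\big(\mathcal A^0(U)\cap\mathcal A^e(U)\big),\qquad \{i:\mathbf 1_i\in\mathcal A^0(U)+\mathcal A^e(U)\},\qquad \mathrm{supp}\ker(\Gamma^e-\Gamma^0).$$

Each hint costs $O(d)$ rank computations. A test must guess the last few nodes of $J$ almost exactly, whereas $U$ only has to avoid them. This is what replaces $d^\ell$ by $16^\ell$.

**Lemma 9 (Hints succeed).** *Let $(K,Z)$ be genuine with $|J|>4\ell$. There are a hint $Y$ and a node $k\in Y$ such that $Z\cup(Y\setminus\{k\})$ is not quiet, in either of two cases:*

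- *(a) some environment has both a target and a non-target among the last $\ell$ nodes of $J$, and the parameters avoid a null set;*
- *(b) some environment has $0<|I_e\cap J|<|J|/2$, and the noise variances avoid a null set that depends on the coefficients.*

### 3.4 SIEVE and its guarantees

SPLIT ends with a search over increasing scales.

> **Step 4.** In round $\ell=1,2,\dots$, visit every candidate.
> - If $|J|\le4\ell$, probe $K\setminus(T\cup\{x\})$ for all $T\subseteq J$ and $x\in K$.
> - Otherwise, probe $Z\cup(Y\setminus\{k\})$ for all hints $Y$ at scale $\ell$ and all $k\in Y$.
>
> After a round in which every core had size at most $4\ell$, declare $B$ *final*.

SIEVE starts from the partition $\{V\}$ and applies SPLIT until all blocks are final. For each final block it outputs $M$ as undirected edges, together with an arrow from each active context to each node of the block. The arrows from $\zeta_e$ give $I_e$.

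The running time depends on how the targets meet the intervals of $G$.

**Definition 10 (Mixed and light targets).** Let $L\ge1$. The targets are *$L$-mixed* if, for every interval with more than $L$ nodes, some environment has both a target and a non-target among its last $L$ nodes. They are *$L$-light* if, for every such interval, some environment targets at least one but fewer than half of its nodes.

**Theorem 11 (Correctness).** *Under Assumption 1, SIEVE returns the targets and the interventional essential graph. Its final partition is $\Pi^\star$, and any two nodes in one block have their marginals shifted by the same environments.*

**Theorem 12 (Complexity).** *Under Assumption 1, SIEVE runs in time $O(16^Lm^2d^8)$, without knowing $L$,*

- *(a) for almost all parameters, if the targets are $L$-mixed;*
- *(b) for any coefficients and almost all noise variances, if the targets are $L$-light.*

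Our main result follows by a union bound over intervals.

**Theorem 13 (One random intervention suffices).** *Let $G$ be any DAG on $d$ nodes and let $\delta\in(0,1)$. Put each node in each $I_e$ independently with probability $p\in(0,1)$. Each statement below holds with probability at least $1-\delta$ over the targets.*

*(a) For almost all parameters, SIEVE returns the targets, the interventional essential graph and $\Pi^\star$ in time*
$$O\Big(m^2d^8\,(d^2/\delta)^{3/(m\min\{p,\,1-p\})}\Big).$$

*(b) Suppose $p\le\frac12-\gamma$ with $\gamma>0$. For almost all $A^0$, every choice of the means and of the targets' new rows, and almost all noise variances, SIEVE returns the same output in time $O\big(m^2d^8(d^2/\delta)^{c_\gamma/(mp)}\big)$. The constant $c_\gamma$ depends only on $\gamma$.*

For $m=1$, fixed $p$ and $\delta=1/d$, these bounds are polynomial in $d$. Part (b) includes hard interventions, whose new rows are zero, and noise interventions, whose rows are unchanged. For small $p$ the exponent depends only on $mp$, the expected number of times a node is targeted. It therefore makes no difference to the exponent whether the perturbations arrive in one environment or in many.

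**Corollary 14 (Consistency).** *Fix a model satisfying Assumption 1, with at least $n$ samples per environment. Run SIEVE on the empirical moments. Treat a partial covariance, a difference of regression parameters or a singular value as zero if its absolute value is at most $n^{-1/4}$. With probability tending to one as $n\to\infty$, the run coincides with the population run.*

## 4 Comparison against test-based methods

Call an algorithm *test-based* if it accesses the distributions only through the tests of Assumption 1. It may be adaptive, randomized and computationally unbounded.

**Theorem 15 (Tests alone are quasi-polynomial).** *Fix $m\ge1$ and $p\in(0,1)$, draw the targets as in Theorem 13, and let Assumption 1 hold.*

1. *Some test-based algorithm finds the targets and the interventional essential graph of every DAG, using $d^{O(\log d)}$ tests with probability $1-o(1)$.*
2. *There is $c>0$ such that every test-based algorithm limited to $d^{c\log d}$ tests succeeds with probability $o(1)$ on some complete DAG. This holds whether it must output the targets or the essential graph.*

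Thus the random environment lowers the worst-case number of tests from exponential to quasi-polynomial, and no choice of tests lowers it further. The remaining gain in Theorem 13 comes from the linear algebra of Section 3.3.

## 5 Discussion

In the linear Gaussian model, a single randomly targeted environment makes the finest identifiable cluster DAG computable in polynomial time, together with the skeleton inside every cluster. The guarantee needs no sparsity, no equal noise variances and no knowledge of the targets.

Four caveats apply. First, the result concerns computation. The estimator is consistent, but we prove no polynomial sample bound, and faithful dependences can be arbitrarily weak. Second, the polynomial has high degree, and we report no experiments. Third, the guarantees use generic changes of noise variance, so they exclude pure mean shifts. For $p\ge1/2$ they also need generic changes of the coefficients. Fourth, the model is acyclic and has no hidden confounders.

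The most useful next step would be a version of the hints that is stable under sampling error. It is also open whether any nonlinear model class can beat the bound of Theorem 15.

## A Extended related work

**Efficient structure learning.** Polynomial-time guarantees from observational data restrict the model, for example to small in-degree (Mokhtarian et al., 2021) or to equal noise variances (Ghoshal and Honorio, 2017). Shiragur et al. (2024) learn a coarse partition of any DAG with polynomially many tests. Our cuts adapt the descendant-closed sets that they and Franquesa Monés et al. (2026) derive from v-structures and from Meek's first rule. The pruning property in Lemma 5 is due to Tian et al. (1998).

**Unknown and random targets.** Existing methods for unknown targets include permutation search (Squires et al., 2020) and mixed-integer programming (Xu et al., 2026), neither with a polynomial worst-case bound. Perry et al. (2022) study random mechanism shifts and bound the number of environments needed for identifiability. Hu et al. (2014) count random experiments when the essential graph is given. Our union bound over intervals follows their idea that random targets leave only short runs.

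**Linear algebra across environments.** Joint diagonalization handles interventions that leave all coefficients fixed (Rothenhäusler et al., 2015). Ranks of covariance matrices or of precision differences are used by Squires et al. (2023) and Lee et al. (2026), with a number of environments that grows with $d$. Guessing a large set that avoids a few hidden coordinates is the idea of information-set decoding (Prange, 1962).

## B Additional theory and proofs

### B.1 Graph and probability theory

We use the following standard facts about a DAG, for distinct $a,b\notin Z$.

- **Walk criterion** (Koster, 2002). The nodes $a,b$ are d-connected given $Z$ if and only if some walk between them is *open*: all its colliders lie in $Z$ and all its non-colliders lie outside $Z$.
- **Moral criterion** (Lauritzen, 1996). They are d-separated if and only if $Z$ separates them in the moral graph of $\mathrm{an}(Z\cup\{a,b\})$.
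- **Local Markov property.** They are d-separated if $\mathrm{pa}(a)\subseteq Z$ and $Z\cup\{b\}$ contains no descendant of $a$.

A graph in which the earlier neighbours of every node form a clique is chordal. A chordal graph on at most $d$ nodes has at most $d$ maximal cliques, which can be listed in $O(d^3)$ time. Maximum cardinality search from any node orients it acyclically, without v-structures and with that node as a source (Tarjan and Yannakakis, 1984).

**One test decides $a\perp b\mid Z$.** Use the test of Assumption 1 with conditioning set $(S\cup Z)\setminus\{b\}$. Consider an open walk from $a$, stopped at its first visit to $b$. It cannot enter a later block, because it would have an unconditioned collider there. It cannot step from $B$ to a node of $S\setminus\{b\}$, because that node would be a conditioned non-collider. So it lies in $G^+[B\cup\{b\}]$. Conversely, an open walk in this subgraph is open in the larger graph.

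In particular, $ab$ is an edge of $M$ if and only if $a\not\perp b\mid B\setminus\{a,b\}$. A context $c$ is active if and only if $a\not\perp c\mid\emptyset$ for some $a\in B$.

*Proof of Proposition 2.* For a d-connected triple, the partial covariance is a nonzero rational function of the coefficients and variances (Spirtes et al., 2000, Theorem 3.2). For almost all $A^0$ it is then a nonzero rational function of $\omega^0$. This handles the CI tests.

Suppose now that $\zeta_e$ and $a$ are d-connected given $Z$, along a path starting with $\zeta_e\to t$. Write the baseline residual of $X_a$ on $X_Z$ as $\sum_u c_u\eta_u$ plus a constant. Since this residual minimizes $\sum_u c_u^2\omega^0_u$ over the regression coefficients,
$$\frac{\partial}{\partial\omega^0_t}\mathrm{Var}_0(X_a\mid X_Z)=c_t^2 .$$

The rational function $c_t$ of $(A^0,\omega^0)$ is not identically zero. To see this, add to $G$ a root $\xi$ whose only child is $t$. Then $\xi$ is d-connected to $a$ given $Z$, so their partial covariance is nonzero for some parameters. After absorbing $\xi$ into $\eta_t$, that partial covariance equals $c_t\,\mathrm{Cov}(\xi,\eta_t)$.

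For almost all $A^0$, therefore, $\mathrm{Var}_0(X_a\mid X_Z)$ depends on $\omega^0_t$. Since $t\in I_e$, the variance $\mathrm{Var}_e(X_a\mid X_Z)$ does not, whatever the new rows are. Their difference is a nonzero rational function of the variances and vanishes only on a null set. There are finitely many tests. ∎

### B.2 Cuts

*Proof of Lemma 5.* (1) Suppose $Z\not\subseteq\mathrm{an}(\{a,b\})$, and let $z$ be the last node of $Z\setminus\mathrm{an}(\{a,b\})$. Then $z$ is not an ancestor of $(Z\setminus\{z\})\cup\{a,b\}$. The moral graph used for $Z\setminus\{z\}$ is thus a subgraph of the one used for $Z$, and it omits $z$. Hence $z$ can be deleted, which proves the claim about pruning.

Let $w\in D(a,b,Z)$, let $w'$ be a child of $w$ in $H$, and take open walks from $a$ and from $b$ to $w$. If $w'\in Z$, joining them through $w\to w'\leftarrow w$ gives an open walk from $a$ to $b$, which is impossible. So $w'\notin Z$, and both walks stay open when extended by $w\to w'$. This rules out $w'\in\{a,b\}$ and gives $w'\in D(a,b,Z)$. The set is therefore closed under children, and it omits $a$.

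(2) If (Q1) fails at $a,b$, these nodes are not adjacent in $H$, so they have a common child $w$. Their separation forces $w\notin Z$. Then $w\in D(a,b,Z)$, so this set is a cut.

If (Q2) fails at $a,c$, mark $a$ and store the separator $Z$ with it. Process each marked node $w$ once, as follows. Prune its stored separator from $c$ to $Z_w\subseteq\mathrm{an}(w)\setminus\{w\}$. If $D(w,c,Z_w)$ is nonempty, return it. Otherwise every $w'\in B\setminus(Z_w\cup\{w\})$ with $w'\not\perp w\mid Z_w$ satisfies $w'\perp c\mid Z_w$. Mark each such $w'$ that is still unmarked, storing $Z_w$. All children of $w$ are now marked.

If the process ends without returning, the marked set is nonempty and closed under children. It contains no child of $c$, because each marked node is separated from $c$ by some set. As $c$ is active, the marked set is a cut. Each node costs $O(d^2)$ tests. ∎

### B.3 Decomposition into intervals

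*Proof of Lemma 7.* Let $x,y$ be non-adjacent in $M$, with a common neighbour $v$. If $v\notin Z_{xy}$, then (Q1) puts $v$ in $D(x,y,Z_{xy})$, which is empty. So $v\in Z_{xy}\subseteq\mathrm{an}(\{x,y\})$, and $v$ precedes $x$ or $y$. Hence every $P(v)$ is a clique.

Now suppose Step 3 returns no cut. Let $K$ be a maximal clique with last node $v$. By maximality, $K=P(v)\cup\{v\}$, and so $\mathrm{pa}_H(v)\subseteq K$. If some $x\in P(v)$ were not a parent of $v$, the local Markov property would give $v\perp x\mid K\setminus\{v,x\}$, contradicting (Q1). So every other node of $K$ is a parent of $v$.

Let $J$ be the longest final segment of $K$ whose nodes $j$ all satisfy $P(j)\subseteq K$, and let $Z:=K\setminus J$. Note that $v\in J$. We show that $(K,Z)$ is a genuine candidate, and that these cores cover $B$.

*It is a candidate.* If $Z\ne\emptyset$, its last node $z$ has some $x\in P(z)\setminus K$. Let $K'$ be a maximal clique containing $P(z)\cup\{z\}$. Then $Z\cup\{x\}\subseteq K'$. The node $x$ precedes each $j\in J$ and is not in $P(j)$, so $j\notin K'$. Thus $K\cap K'=Z$.

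*It is genuine.* Only the interval property needs proof. Let $r$ be the first node of $J$. If some $j\in J\setminus\{r\}$ had no parent in $J$, then $\mathrm{pa}_H(j)\subseteq Z$ and $j\perp r\mid Z$, contradicting (Q1). So all of $J$ descends from $r$, and $J\subseteq[r,v]$. Conversely, every directed path from $r$ to $v$ stays in $B$. Follow it backwards from $v$. A parent on the path of a node of $J$ lies in $K$ and does not precede $r$, so it lies in $J$. Hence $J=[r,v]$.

*The cores cover $B$.* Start from any $a_0\in B$ and put $K_i:=P(a_i)\cup\{a_i\}$. If the clique $K_i$ is not maximal, let $a_{i+1}$ be the earliest node outside $K_i$ that is adjacent to all of $K_i$. It comes after $a_i$, so $K_i\subseteq P(a_{i+1})$. Since $P(a_{i+1})$ is a clique, any further element of it would contradict the choice of $a_{i+1}$. So $P(a_{i+1})=K_i$. The process ends at a maximal clique $K$ with final segment $a_0,a_1,\dots$, and each $P(a_i)\subseteq K$. Thus $a_0$ lies in the core constructed above for $K$. ∎

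Call $B$ *terminal* if $H$ is connected, $H$ has no v-structure, and all nodes of $B$ have the same parents in $C$.

**Lemma 16.** *Suppose Steps 1–3 return no cut. If $K\setminus(T\cup\{x\})$ is quiet for every genuine candidate, every $T\subseteq J$ and every $x\in K$, then $B$ is terminal and $M$ is the skeleton of $H$.*

*Proof.* Let $a\in B$. By Lemma 7, $a$ lies in the core $J$ of a genuine candidate. Let $T$ consist of $a$ and the later nodes of $J$. The hypothesis shows that $P(a)$ is quiet, and so is $P(a)\setminus\{x\}$ for each $x\in P(a)$.

By the local Markov property, (Q1) then forces every $x\in P(a)$ to be a parent of $a$. Likewise, (Q2) forces every active context to be a parent of $a$. So $M$ is the skeleton of $H$, and the parents of each node in $H$ form a clique. Connectivity comes from Step 1. ∎

### B.4 Hints

*Proof of Lemma 9.* Let $e$ be the environment in the hypothesis, and number $J$ as $1,\dots,n$ along $\tau$. Put $R_j:=\mathrm{pa}(j)\cap J$. For $f\in\{0,e\}$, let $a^f_j\in\mathbb R^{R_j}$ be row $j$ of $A^f$ restricted to $J$, and put $w^f_j:=\mathbf 1_j-a^f_j$. We view $\mathbb R^{R}$, for $R\subseteq J$, as a coordinate subspace of $\mathbb R^J$. By faithfulness, $w^0_j$ has support exactly $R_j\cup\{j\}$.

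The set $S\cup Z$ contains all parents of $J$ outside $J$, and no descendant of $J$. So $\Gamma^f$ is the covariance of the linear model induced on $J$. In particular,
$$(\Gamma^f)^{-1}=\sum_{j=1}^n \frac{w^f_j (w^f_j)^{\top}}{\omega^f_j},\qquad (\Gamma^f w^f_j)_i=0\quad\text{for } i<j. \tag{1}$$

It suffices to find a hint $Y$ and a node $k$ such that
$$R_k\cup\{k\}\subseteq Y\subseteq[k],\qquad\text{and either } k\notin I_e \text{ or } Y\neq[k]. \tag{2}$$
Indeed, $Z':=Z\cup(Y\setminus\{k\})$ then contains $\mathrm{pa}_H(k)$ and no descendant of $k$. If $k\notin I_e$, then $k\perp\zeta_e\mid Z'$, which violates (Q2) because $e$ has a target in $J$. If $x\in[k]\setminus Y$, then $k\perp x\mid Z'$, which violates (Q1) because $K$ is a clique.

**Case (a).** Choose $U\in\mathcal U$ with $U\subseteq[n-\ell]$. For $j\ge n-\ell$ define
$$\mathcal A^f_j:=\mathcal A^f(U)\cap\mathbb R^{[j]},\qquad \mathcal Y_j:=\mathcal A^0_j\cap\mathcal A^e_j,\qquad \mathcal W_j:=\mathcal A^0_j+\mathcal A^e_j,\qquad F_j:=\{i:\mathbf 1_i\in\mathcal W_j\}.$$
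Both $\mathrm{supp}\,\mathcal Y_n$ and $F_n$ are hints. Since $\Gamma^f_{UU}$ is invertible, $\dim\mathcal A^f_j=j-|U|$. By (1), for $j>n-\ell$,
$$\mathcal A^f_j=\mathcal A^f_{j-1}\oplus\mathbb R\, w^f_j. \tag{3}$$

Let $j>n-\ell$ be a target of $e$. Use a bar for images modulo $\mathcal W_{j-1}$, and let $\mathcal Q_j$ be the image of $\mathbb R^{R_j}$. Call $j$ *heavy* if $\dim\mathcal Q_j\ge2$. The space $\mathcal W_{j-1}$ depends only on the parameters of nodes $1,\dots,j-1$, while $a^0_j$ and $a^e_j$ range freely over $\mathbb R^{R_j}$. By Fubini's theorem, the following hold outside a null set:

- If $j$ is heavy, then $\bar a^0_j$ and $\bar a^e_j$ are linearly independent, and $\bar a^0_j-\bar a^e_j$ is not a multiple of any $\bar{\mathbf 1}_i$ with $i<j$.
- If $j$ is not heavy, then $\bar a^0_j-\bar a^e_j$ spans $\mathcal Q_j$.

*A heavy target $j$ has $\mathcal Y_j=\mathcal Y_{j-1}$.* Let $y\in\mathcal Y_j$. By (3), $y-y_jw^f_j\in\mathcal A^f_{j-1}$ for both $f$. Subtracting gives $y_j(\bar a^0_j-\bar a^e_j)=0$. So $y_j=0$ and $y\in\mathcal Y_{j-1}$.

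*A heavy target $j$ has $F_j=F_{j-1}$.* Let $i\in F_j$, and write $\mathbf 1_i=g+s\,w^0_j+s'w^e_j$ with $g\in\mathcal W_{j-1}$. If $i=j$, then $s+s'=1$ and $s\bar a^0_j+s'\bar a^e_j=0$, contradicting independence. If $i<j$, then $s'=-s$ and $\bar{\mathbf 1}_i=s(\bar a^e_j-\bar a^0_j)$. This forces $s=0$, so $i\in F_{j-1}$.

Let $k$ be the last node among the final $\ell$ that is not a heavy target. It exists because one of them is a non-target. By the two claims, $\mathcal Y_n=\mathcal Y_k$ and $F_n=F_k$.

If $k$ is a non-target, then $w^0_k=w^e_k\in\mathcal Y_k$, so $Y=\mathrm{supp}\,\mathcal Y_n$ satisfies (2).

Otherwise $k$ is a target that is not heavy. The space $\mathcal W_k$ contains $\mathcal W_{k-1}$ and $w^e_k-w^0_k=a^0_k-a^e_k$, so it contains $\mathbb R^{R_k}$. It then also contains $\mathbf 1_k=w^0_k+a^0_k$. Hence $R_k\cup\{k\}\subseteq F_k\subseteq[k]$. Since $2|U|>n\ge k$,
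$$|F_k|\le\dim\mathcal W_k\le2(k-|U|)<k .$$
So $Y=F_n$ satisfies (2).

**Case (b).** Fix the coefficients. By (1),
$$(\Gamma^e)^{-1}-(\Gamma^0)^{-1}=W\Lambda W^\top,$$
where $W$ has columns $w^e_t,w^0_t$ for $t\in I_e\cap J$, and $\Lambda$ is diagonal with entries $1/\omega^e_t,-1/\omega^0_t$. If $\Lambda$ is replaced by the identity, the product has the same rank as $W$. Some minor of that order is therefore a nonzero polynomial in the entries of $\Lambda$. For almost all variances, it follows that
$$\ker(W\Lambda W^\top)=\ker W^\top=:\mathcal K .$$
The space $\mathcal K$ depends only on the coefficients. It is nonzero because $W$ has fewer than $n$ columns.

From $\Gamma^e-\Gamma^0=-\Gamma^eW\Lambda W^\top\Gamma^0$ we obtain
$$\ker(\Gamma^e-\Gamma^0)=(\Gamma^0)^{-1}\mathcal K=\Big\{\sum_{j}\frac{\langle w^0_j,x\rangle}{\omega^0_j}\,w^0_j:\ x\in\mathcal K\Big\}.$$
Let $Y$ be its support. The vectors $w^0_j$ form a basis, so there is a largest $k$ with $\langle w^0_k,x\rangle\ne0$ for some $x\in\mathcal K$. Then $k\notin I_e$ and $Y\subseteq[k]$.

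Fix such an $x$, independently of the variances. For $i\in R_k\cup\{k\}$, coordinate $i$ of the sum is a linear form in the numbers $1/\omega^0_j$, and its coefficient on $1/\omega^0_k$ is nonzero. So $i\in Y$ for almost all variances, which gives (2).

There are finitely many choices of $J,U,\ell,e$. In each case one null set therefore serves all calls of SPLIT. ∎

### B.5 Correctness and complexity

*Proof of Theorem 11.* Step 4 stops once $4\ell\ge|B|$, so SIEVE terminates. A component of $M$ returned in Step 1 is a cut, and every other returned set is a cut by Lemma 5. By Lemma 16, each final block is terminal and has skeleton $M$. The output therefore has the skeleton of $G^+$, and in particular the correct targets.

Let $G'$ be equivalent to $G$. The proof that a returned set is a cut uses only d-separation statements, which $G$ and $G'$ share. It does not depend on how the probed set was chosen. By induction over the splits, no edge of $G'$ points to an earlier block. So edges between blocks have the same direction in all equivalent DAGs, and the final partition is identifiable.

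Now reorient a terminal block acyclically and without v-structures. Its nodes have the same parents in $C$, so this preserves the v-structures of $G^+$. Either endpoint of a given edge can be made a source in this way. Every edge inside a block therefore takes both directions among the equivalent DAGs, and the output is the interventional essential graph.

An identifiable coarsening cannot separate the endpoints of such an edge, as its cluster DAG would then contain a cycle of length two. Terminal blocks are connected, so the final partition refines every identifiable coarsening and equals $\Pi^\star$. Finally, the nodes of a terminal block descend from the same $\zeta_e$. By Assumption 1 with $Z=\emptyset$, the same environments shift their marginals. ∎

*Proof of Theorem 12.* We show that Step 4 never passes round $L$. Suppose round $L$ is completed without a cut. By Lemma 9 and Definition 10, no genuine candidate has $|J|>4L$. All genuine candidates were therefore searched exhaustively, and $B$ is terminal by Lemma 16.

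A connected DAG without v-structures has a unique source $r$, because a shortest path between two sources would contain a v-structure. A clique with last node $v$ thus lies in the interval $[r,v]\subseteq B$. Every environment targets all of $B$ or none of it, so either condition of Definition 10 gives $|[r,v]|\le L$. Hence every core has size at most $L$, and $B$ is declared final.

A test costs $O(d^3)$ operations. Checking that $Z$ is quiet costs $O(md^3)$, since the regression of $X_{B\setminus Z}$ on $X_{S\cup Z}$ in each environment answers all the required tests. Steps 1–3 and the extraction of a cut cost $O(md^7)$. In round $\ell$, each of the $O(d^2)$ candidates needs $O(16^\ell md)$ probes and rank computations. SPLIT is called at most $2d-1$ times, so the total is $O(16^Lm^2d^8)$. ∎

*Proof of Theorem 13.* Proposition 2 supplies Assumption 1, so only $L$ must be bounded. There are at most $d^2$ intervals, and they are fixed before the targets are drawn.

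(a) Put $q:=\min\{p,1-p\}$. The probability that every environment targets all or none of $L$ given nodes is
$$\big(p^L+(1-p)^L\big)^m\le(1-q)^{m(L-1)}\le \exp(-qm(L-1)).$$
With probability at least $1-\delta$, the targets are therefore $L$-mixed for $L=1+\lceil\ln(d^2/\delta)/(qm)\rceil$. Apply Theorem 12(a) and $\ln16<3$.

(b) Put $\beta:=\exp(-1/\gamma^2)$. For $n\ge3$, let $\theta_n$ be the probability that one environment targets none, or at least half, of $n$ given nodes. We claim that $\theta_n\le\exp(-\beta pn)$.

If $pn\ge1/(2\gamma^2)$, Hoeffding's inequality gives
$$\theta_n\le \exp(-pn)+\exp(-2\gamma^2n)\le2\exp(-4\gamma^2pn)\le \exp(-2\gamma^2pn),$$
and $\beta\le2\gamma^2$. Otherwise, exactly one node is targeted with probability $np(1-p)^{n-1}\ge np\exp(-2pn)\ge\beta pn$, so $\theta_n\le1-\beta pn$. This proves the claim.

With probability at least $1-\delta$, the targets are thus $L$-light for $L=2+\lceil\ln(d^2/\delta)/(\beta mp)\rceil$. Apply Theorem 12(b), with $c_\gamma=3/\beta$. ∎

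*Proof of Corollary 14.* Every decision of SIEVE is a zero test of a partial covariance, of a difference of regression parameters (coefficients, intercept or residual variance), or of a singular value. For the hints, note that $i\in\mathrm{supp}\ker N$ exactly when deleting column $i$ preserves the rank of $N$. Also, $\mathcal A^f(U)$ is spanned by the columns of $(\Gamma^f)^{-1}$ indexed by $J\setminus U$, so membership in $\mathcal A^0(U)+\mathcal A^e(U)$ is a comparison of two ranks.

There are finitely many such quantities, each locally Lipschitz in the moments. Their estimation errors are $O_p(n^{-1/2})$. With probability tending to one, the threshold $n^{-1/4}$ classifies all of them correctly. ∎

### B.6 Test-based methods

*Proof of Theorem 15.* (1) Change Step 4 as follows. In round $\ell$, probe $K\setminus T$ for every maximal clique $K$ and every $T\subseteq K$ with $|T|\le\ell$. Declare $B$ final once $\ell$ reaches the largest clique size. The proof of Theorem 11 applies unchanged.

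With probability $1-o(1)$, the targets are $L$-mixed for some $L=O(\log d)$. Suppose round $L+1$ is completed without a cut. If a genuine core had more than $L$ nodes, its last $L$ nodes would include a target and a non-target $k$ of one environment. The probed set $P(k)$ would then violate (Q2). So all genuine cores have at most $L$ nodes, and Lemma 16 shows that $B$ is terminal. As in the proof of Theorem 12, all cliques then have size at most $L$, so the search has stopped. It uses $d^{L+O(1)}$ tests.

(2) Let $G$ be the complete DAG on a uniformly random order, with positions $1,\dots,d$. All CI tests report dependence. For an invariance test $(a,Z,e)$, let $i$ be the last position targeted by $e$ at or before the last position of $Z\cup\{a\}$, with $i=0$ if there is none. By the moral criterion, the test reports invariance if and only if $Z$ contains positions $1,\dots,i$. In that case $a$ and the rest of $Z$ lie in the run of non-targets that follows position $i$.

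Put $\ell:=\lfloor\ln d/(2m\ln(1/p))\rfloor$ and $R:=\lceil 2p^{-1}\ln d\rceil$. Then $p^{m\ell}\ge d^{-1/2}$ and $(1-p)^R\le d^{-2}$. With probability $1-o(1)$, therefore:

- the first and last quarters each contain a window of $\ell$ consecutive positions targeted in every environment;
- no environment has $R$ consecutive non-targets;
- the middle half contains a non-target of environment $1$.

Let $Q$ be the set of nodes from the start of the first window to the end of the second, so $|Q|\ge d/2$. Condition on the pattern of targets by position, on the positions of the nodes outside $Q$, and on the algorithm's random choices. The order within $Q$ remains uniform.

The answer to a test with $a\notin Q$ is now determined. If $a$ precedes $Q$, invariance requires $Z\cap Q=\emptyset$. If $a$ follows $Q$, it requires $Q\subseteq Z$. Whenever the relevant condition holds, the positions occupied by $Z$ are known.

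Consider a fixed test with $a\in Q$. Invariance requires the run containing $a$ to lie strictly between the windows. Then $Z$ contains the first window and misses the second, so $z:=|Z\cap Q|$ satisfies $\ell\le z\le|Q|-\ell$. The run must contain position $|Z|+1$, so the test determines it. Hence at most $2^R$ of the $\binom{|Q|}{z}$ equally likely placements of $Z\cap Q$ give invariance. The probability of this answer is at most
$$2^R\Big/\binom{|Q|}{\ell}\le2^R(2\ell/d)^\ell=d^{-(1-o(1))\ell}.$$

Simulate the algorithm, answering "not invariant" to every invariance test with $a\in Q$. This fixes a sequence of tests and an output. If there are at most $d^{\ell/2}$ tests, a union bound shows that the real run equals the simulated one with probability $1-o(1)$.

However, $I_1\cap Q$ is a uniformly random subset of $Q$ of a fixed size strictly between $0$ and $|Q|$. A fixed output names it correctly with probability at most $1/|Q|$. The same bound applies to the essential graph. Its blocks occupy consecutive positions and have constant target status, so together with the conditioned pattern it determines $I_1$.

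Since $\ell=\Theta(\log d)$, averaging over the order gives a complete DAG on which the success probability is $o(1)$. ∎
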